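# A Second-Difference Proof of the Local Order-Six Barrier for Three-Step Methods with Two Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janngam and Comemuang found an order-six barrier for three-step frozen-Jacobian schemes in dimension $n\ge2$ whose weights depend only on the Jacobians at the iterate and at the Newton point. We give a short proof that expands neither weight. On a suitable one-parameter family of problems the output of the scheme is affine in the parameter, while the zero has a second difference of size $h^6$, where $h$ is the initial residual. Order means the local order of one step, with constants that may depend on the problem; we do not bound the order of individual trajectories. For any fixed weights, continuous or not, every $C^4$ problem with a simple zero has arbitrarily small perturbations on which this order is at most six. The perturbation cannot be omitted, since weights tuned to a single problem reach order eight. The trapezoidal rule then gives both the sharpness of the bound and the eighth order of their method PC8.

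2020 *Mathematics Subject Classification.* 65H10; 65Y20.

*Key words and phrases.* nonlinear systems; local order of convergence; frozen Jacobian; lower bounds.

## 1. Introduction

Factoring the Jacobian is the costly part of a Newton step for a system $F(x)=0$ in $\mathbb R^n$, and many methods try to use each factorization several times. One such family maps $x$ to $x^+$ by

$$
\begin{cases}
y=x-F'(x)^{-1}F(x),\\
z=y-\tau\,F'(x)^{-1}F(y),\\
x^+=z-\alpha\,F'(x)^{-1}F(z),
\end{cases}\tag{1}
$$

where the weights $\tau,\alpha$ are matrix-valued functions of $F'(x)$ and $F'(y)$. Order eight has been reported for schemes of this kind [8, 9, 12]. Janngam and Comemuang [5, Theorem 4.4] state that the sharp bound is six when $R\ne Q^2+O(h^3)$. Here $h=\|F(x)\|$, $u=F'(x)^{-1}F(x)$ and

$$
Q=\tfrac12F'(x)^{-1}F''(x)[u,\cdot\,],\qquad R=\tfrac12F'(x)^{-1}F''(x)[Qu,\cdot\,].\tag{2}
$$

Their argument expands both corrections, derives a condition on each weight, shows that the two Jacobians do not determine $R$, and follows the resulting loss through the scheme. They also recover order eight with a third Jacobian, in a method called PC8 [5, Theorem 5.2].

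Can the number six be seen without any of these expansions? Start (1) at the origin on the problems

$$
F_c(w)=\bigl(w_1-h,\;\; w_2-w_1^2-c\,w_2^2\bigr).
$$

The Newton point is $y=(h,0)$, and the values and Jacobians at $x$ and $y$ do not involve $c$. Hence neither do $\tau$, $\alpha$ and $z$. The parameter enters only through $F_c(z)$, so $x^+$ is an *affine* function of $c$. The zero of $F_c$ near the origin, however, is

$$
\bigl(h,\;\; h^2+c\,h^4+2c^2h^6+O(h^8)\bigr).
$$

No affine function can follow the term $2c^2h^6$. For one of $c=-1,0,1$ the error is therefore at least $h^6-O(h^8)$, whatever the weights are.

This is the whole mechanism. Section 3 runs it near an arbitrary problem and then applies a standard diagonal construction, so that the bad problem no longer depends on $h$. The result is that, for $n\ge2$ and fixed weights, the problems of local order at most six are dense. Section 4 proves sharpness and the order of PC8. It also shows that the barrier has to be read with the weights fixed before the problem, as in Step 2 of the proof in [5]: for every weight and every problem separately it would be false.

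Several ingredients are borrowed. A quadratic perturbation invisible to both Jacobians appears in [5, Lemma 4.3], where it is used to change $R$. Bounding an order by means of problems that share their data underlies Woźniakowski's order of information [11]. The diagonal construction goes back to Brent, Winograd and Wolfe [1]. It is used for local order by Colbrook [3], in his proof of the Kung–Traub conjecture [6], and by Castro Marín [2]. Those general results do not contain the barrier: for the evaluations made in (1), the bound of [2, Theorem 3.4] is twelve. The estimates of Section 4 rest on the classical mean-value argument [7]; compare [4] for corrections that gain two orders and [10] for the trapezoidal rule. What we add to the lower bound is the comparison of *three* problems through a second difference.

## 2. Notation

Throughout, $n\ge2$ and vectors carry the Euclidean norm. We write $\|\varphi\|_m$ for the $C^m$ norm on $\mathbb R^n$, and $a\asymp b$ when $a/b$ lies between two positive constants. A *problem* is a map $F$ of class $C^4$ near a simple zero $x^*$. The weights are arbitrary functions of the pair $(F'(x),F'(y))$. If they are undefined for some pairs, we extend them in any way.

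Scheme (1) has *local order at least $p$ on $F$* if

$$
\|F(x^+)\|\le C\,\|F(x)\|^p\qquad\text{for all $x$ near $x^*$},\tag{3}
$$

where $C$ and the neighbourhood may depend on $F$. This is the estimate $\|F(x_{k+1})\|=O(\|F(x_k)\|^p)$ of [5, Section 2], taken with a constant independent of the starting point. It is the one-step order that the proofs in [5] examine and its Section 7.1 measures, and it is also the notion used in [2, 3].

Arbitrary weights may send $z$ anywhere, so it is convenient to have problems defined on all of $\mathbb R^n$. For an invertible matrix $A$, let $\mathcal C$ be the class of $C^4$ maps $G:\mathbb R^n\to\mathbb R^n$ with $\sup\|A^{-1}G'-I\|<\frac12$. For such a map $w\mapsto w-A^{-1}G(w)$ is a contraction. Thus $G'$ is invertible everywhere, $G$ has a unique zero $r$, and

$$
\tfrac12\|w-r\|\le\|A^{-1}G(w)\|\le\tfrac32\|w-r\|\qquad(w\in\mathbb R^n).\tag{4}
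$$

Every problem $F$ coincides near $x^*$ with a member of $\mathcal C$. Indeed, take $A=F'(x^*)$ and multiply $F(w)-A(w-x^*)$ by $\psi((w-x^*)/\rho)$, where $\psi$ is a smooth cut-off equal to $1$ near $0$. The product has derivative $O(\rho)$, so a small $\rho$ suffices.

We call $G\in\mathcal C$ *bent along* a unit vector $d$ if

$$
b=\tfrac12G'(r)^{-1}G''(r)[d,d]\quad\text{is not a multiple of } d.\tag{5}
$$

Membership of $\mathcal C$ and condition (5) survive $C^2$-small perturbations, since by (4) the zero moves continuously. Condition (5) can also be created by an arbitrarily small perturbation: for $d=e_1$, adding $\mu\,\psi(w-r)(w_1-r_1)^2G'(r)e_2$ to $G$ adds $\mu e_2$ to $b$.

## 3. Three problems that share their weights

Fix the weights. We first carry the example of the introduction over to any bent problem.

**Lemma 3.1.** *Let $F\in\mathcal C$ have zero $r$ and be bent along $d$. Let $K$ be a finite set not containing $r$, and let $\eta>0$ and $m\ge4$. There is $\kappa>0$ with the following property. For every small $t>0$ and $x=r+td$, some $G\in\mathcal C$ agrees with $F$ at $x$ and near $K$, has $G-F\in C^\infty$ with $\|G-F\|_m<\eta$, and satisfies*

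$$
\|G(x^+)\|\ge\kappa\,\|G(x)\|^6,
$$

*where $x^+$ is computed by* (1) *for $G$.*

*Proof.* All implied constants are independent of $t$.

*Step 1: the family.* The Newton point of $F$ is $y=r+t^2b+O(t^3)$, so the line $L$ through $x$ and $y$ has direction $d+O(t)$. By (5), its distance from $r$ is $\delta\asymp t^2$. Let $\nu$ be the unit normal pointing from $L$ to $r$, and put $\ell(w)=\nu\cdot(w-y)$. Then $\ell=0$ on $L$ and $\ell(r)=\delta$. Fix a smooth compactly supported $\chi$ equal to $1$ near $r$ and to $0$ near $K$. With $J=F'(r)$, set

$$
F_c=F+c\,\chi\,\ell^2J\nu,\qquad c\in\{-\varepsilon,0,\varepsilon\}.
$$

The coefficients of $\ell$ are bounded, so we can choose $\varepsilon>0$, independent of $t$, such that $F_c\in\mathcal C$ and $\|F_c-F\|_m<\eta$.

*Step 2: the outputs are affine in $c$.* On $L$ we have $F_c=F$ and $F_c'=F'$. The three problems therefore share $y$, $\tau$, $\alpha$ and $z$. Since $F_c(z)$ is affine in $c$, their outputs satisfy

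$$
x^+_{\varepsilon}-2x^+_0+x^+_{-\varepsilon}=0.\tag{6}
$$

*Step 3: the zeros are not.* Write the zero of $F_c$ as $r_c=r+w$. As $F_c(r)=O(\delta^2)$, inequality (4) gives $w=O(\delta^2)$. For small $t$ we thus have $\chi(r_c)=1$, and $J^{-1}F_c(r_c)=0$ reads

$$
w=-c\,(\delta+\nu\cdot w)^2\,\nu+O(\delta^4).
$$

Hence $w=-c\delta^2\nu+O(\delta^3)$, and substituting this back gives $w=(-c\delta^2+2c^2\delta^3)\nu+O(\delta^4)$. Consequently

$$
r_\varepsilon-2r_0+r_{-\varepsilon}=4\varepsilon^2\delta^3\nu+O(\delta^4).\tag{7}
$$

Subtract (6) from (7). By the triangle inequality, $\|x_c^+-r_c\|\ge\frac12\varepsilon^2\delta^3$ for at least one $c$ when $t$ is small. Take $G=F_c$ for that $c$. The claim follows from (4), because $\delta^3\asymp t^6\asymp\|F(x)\|^6=\|G(x)\|^6$. □

The lemma already excludes any estimate (3) with $p>6$ that holds uniformly for problems near $F$. To exclude constants that depend on the problem, we apply it repeatedly, each time leaving the earlier steps untouched.

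**Theorem 3.2** (Order barrier)**.** *Let $n\ge2$, and fix any weights depending only on the Jacobians at $x$ and $y$. Let $F$ be of class $C^4$ near a simple zero. Then there are maps $G\in\mathcal C$, arbitrarily $C^4$-close to $F$ on a fixed neighbourhood of that zero, each with a sequence of starting points $x_j$ tending to the zero of $G$ such that*

$$
\|G(x_j^+)\|\ge\|G(x_j)\|^{6+1/j}>0\qquad(j=1,2,\dots).\tag{8}
$$

*In particular, the local order of* (1) *on $G$ is at most six. If $F$ is $C^\infty$, so is $G$.*

*Proof.* By Section 2 we may replace $F$ by a map $F_0\in\mathcal C$ that is bent along some $d$. Take any $\eta>0$ so small that all $C^4$ maps within $\eta$ of $F_0$ in $\|\cdot\|_4$ belong to $\mathcal C$ and are bent along $d$. Put $K_0=\varnothing$.

Suppose that $F_{j-1}$ has been chosen and does not vanish on the finite set $K_{j-1}$. Apply Lemma 3.1 to $F_{j-1}$ and $K_{j-1}$, with $m=j+4$ and tolerance $2^{-j}\eta$. Take $t$ so small that the residual at the starting point is below both $1/j$ and $\kappa^j$. This gives a map $F_j$ and a point $x_j$ for which (8) holds with $F_j$ in place of $G$. Let $K_j$ consist of $K_{j-1}$ and the four points $x_j,y_j,z_j,x_j^+$ of this step. None of the four is a zero of $F_j$, because a step that reaches the zero stays there, whereas $F_j(x_j^+)\ne0$. So $F_j$ does not vanish on $K_j$, and the construction continues.

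The corrections are summable in every $C^m$ norm. Hence $F_j\to G\in\mathcal C$, with $G-F_0$ smooth and $\|G-F_0\|_4<\eta$. All corrections after the $j$th vanish near $K_j$, so $G=F_j$ and $G'=F_j'$ on $K_j$. The step from $x_j$ is therefore the same for $G$ as for $F_j$, which proves (8). Finally $\|G(x_j)\|<1/j$, so $x_j$ tends to the zero of $G$ by (4), and (8) contradicts (3) for every $p>6$. □

**Remark 3.3.** The hypothesis $R\ne Q^2+O(h^3)$ of [5] was not needed, and restricting to problems that satisfy it does not evade the barrier. With $B=\frac12F'(x^*)^{-1}F''(x^*)$, definition (2) gives

$$
R-Q^2=S(u)+O(h^3),\qquad S(u)=B[B[u,u],\cdot\,]-B[u,B[u,\cdot\,]].
$$

The hypothesis thus says that $S\not\equiv0$. This condition survives $C^2$-small perturbations, so if $F$ satisfies it then so does $G$, once $G$ is close enough.

One can even make it hold at the points $x_j$. Since $S(d)\ne0$ and (5) each fail only on a proper algebraic subset of directions, we may choose $d$ satisfying both for $F_0$. For small $\eta$ the inequality $S(d)\neq0$ persists for $G$. The direction of $u$ at $x_j$ tends to $d$, so $\|R-Q^2\|\asymp h^2$ along that sequence.

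## 4. Sharpness and the method PC8

Both positive results come from one computation. For a problem $F$ and $x$ near $x^*$, write $e_w=w-x^*$ and

$$
M(w)=F'(x)^{-1}F'(w),\qquad P=I-M(y),\qquad N=\tfrac12\bigl(M(y)-M(x^*)\bigr).
$$

Since $e_x=O(h)$ and $e_y=O(h^2)$, we have $P=O(h)$ and $N=O(h^2)$.

**Lemma 4.1.** *Let $F$ be $C^4$ near a simple zero, and let $\tau,\alpha$ in* (1) *be matrices obtained in any way.*

(i) *If $\tau$ and $\alpha$ are both $I+P+O(h^2)$, then $e_z=O(h^4)$ and $e_{x^+}=O(h^6)$.*

(ii) *If $\tau=I+P+P^2+N+O(h^3)$ and $\alpha=I+P+P^2+2N+O(h^3)$, then $e_{x^+}=O(h^8)$.*

*Proof.* By the trapezoidal rule,

$$
F'(x)^{-1}F(w)=\int_0^1M(x^*+\theta e_w)\,e_w\,d\theta=\Bigl(\tfrac12M(w)+\tfrac12M(x^*)+O(\|e_w\|^2)\Bigr)e_w .
$$

Now $M(y)=I-P$ and $M(x^*)=I-P-2N$. Taking $w=y$, and then $w=z$, we obtain

$$
e_z=\bigl[I-\tau\,(I-P-N+O(h^4))\bigr]e_y,\qquad
e_{x^+}=\bigl[I-\alpha\,(I-P-2N+O(\|e_z\|))\bigr]e_z .
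$$

In case (i) both brackets are $O(h^2)$, because $(I+P)(I-P)=I-P^2$. In case (ii) both are $O(h^3)$, because

$$
(I+P+P^2+kN)(I-P-kN)=I+O(h^3)\qquad(k=1,2).
$$

The exponents are therefore $2+2+2$ and $2+3+3$. □

**Corollary 4.2.** *The bound in Theorem 3.2 is sharp.*

*Proof.* The weights $\tau=\alpha=I+P$ depend only on the two Jacobians. By Lemma 4.1(i) they give local order at least six on every problem. □

**Method PC8** [5, Section 5.1]**.** Compute

$$
\tilde z=y-(I+P)F'(x)^{-1}F(y),\qquad \hat R=\tfrac12\bigl(M(y)-M(\tilde z)\bigr),
$$

and apply (1) with $\tau=I+P+P^2+\hat R$ and $\alpha=I+P+P^2+2\hat R$.

**Theorem 4.3.** *PC8 has local order at least eight on every $C^4$ problem with a simple zero.*

*Proof.* Lemma 4.1(i) gives $e_{\tilde z}=O(h^4)$. Hence $\hat R=N+O(h^4)$, and Lemma 4.1(ii) applies. □

### 4.1. Why the weights must be fixed first

Given any problem $F$, regard $A=F'(x^*)$ as a constant matrix. Then

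$$
N=\tfrac12F'(x)^{-1}\bigl(F'(y)-A\bigr)
$$

is a function of the two Jacobians, and so are $I+P+P^2+N$ and $I+P+P^2+2N$. By Lemma 4.1(ii), these weights have local order at least eight on $F$, and hence along every trajectory started near $x^*$.

This holds whether or not $R=Q^2+O(h^3)$. An example where that identity fails is $F(w)=w+w_1w_2e_2$, for which $S(e_1)e_2=-\frac14e_2$. So [5, Theorem 4.4] cannot hold for each problem and each pair of weights separately. It is a bound on the order that fixed weights can guarantee, and the perturbation in Theorem 3.2 cannot be omitted.

## 5. Concluding remarks

The barrier comes from two facts. The Newton line misses the zero by $\delta\asymp h^2$, and the last correction is linear in $F(z)$. A perturbation vanishing to second order on that line moves the zero by $-c\delta^2+2c^2\delta^3+\cdots$ in the normal direction, and the scheme cannot follow the term in $c^2$.

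The same proof allows the weights to depend on $x$ and on the values of $F$ and $F'$ at finitely many points of the Newton line. Step 2 of Lemma 3.1 is unchanged. The extra points can be added to $K_j$, since $F_j=F_{j-1}\ne0$ on that line. Further Jacobians can therefore raise the guaranteed order only if they are taken off the line, as in PC8.

Two questions are left. The points $x_j$ in Theorem 3.2 are separate starting points, and we do not know whether, for completely arbitrary weights, they can always be taken from a single trajectory. It would also be useful to know what happens with more corrections. The output is then no longer affine in $c$, and a higher difference would have to replace (6).

## References

[1] R.P. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973), 327–341.

[2] R.A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801 (2026).

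[3] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660 (2026).

[4] A. Cordero, J.L. Hueso, E. Martínez, J.R. Torregrosa, Increasing the convergence order of an iterative method for nonlinear systems, Appl. Math. Lett. 25 (2012), 2369–2374.

[5] P. Janngam, C. Comemuang, A second-order directional correction giving genuine eighth-order convergence for nonlinear systems with one factorization per iteration, Eur. J. Math. Anal. 6 (2026), 23. https://doi.org/10.28924/ada/ma.6.23.

[6] H.T. Kung, J.F. Traub, Optimal order of one-point and multipoint iteration, J. ACM 21 (1974), 643–651.

[7] J.M. Ortega, W.C. Rheinboldt, Iterative solution of nonlinear equations in several variables, Academic Press, New York, 1970.

[8] J.R. Sharma, H. Arora, Improved Newton-like methods for solving systems of nonlinear equations, SeMA J. 74 (2017), 147–163.

[9] X. Wang, Fixed-point iterative method with eighth-order constructed by undetermined parameter technique for solving nonlinear systems, Symmetry 13 (2021), 863.

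[10] S. Weerakoon, T.G.I. Fernando, A variant of Newton's method with accelerated third-order convergence, Appl. Math. Lett. 13 (2000), no. 8, 87–93.

[11] H. Woźniakowski, Generalized information and maximal order of iteration for operator equations, SIAM J. Numer. Anal. 12 (1975), 121–135.

[12] T. Zhanlav, R. Mijiddorj, O. Khuder, A family of Newton-type methods with seventh and eighth-order of convergence for solving systems of nonlinear equations, Hacet. J. Math. Stat. 52 (2023), 1006–1021.
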